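# Lagrangian Stability over Matrix Balls and Spheres: Uncomputability of the Replicated Trust-Region Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\operatorname{tr}X^TAX+2\operatorname{tr}B^TX$ over the real $n\times k$ matrices with $X^TX\preceq I$ or $X^TX=I$. Lagrangian bounds with matrix multipliers remain valid, per copy, when the data are replaced by $A\otimes I_d$ and $B\otimes I_d$. The most they can certify is therefore the limit $\alpha^\infty$ of the optimal value per copy. For $k=1$ or $n\le k$ this limit is an ordinary dual value. On the sphere with $n=k+1$ it is the value of a convex program. Using the theorem MIP\*=RE, we prove that there is a constant $k_0$ such that, for every fixed $k\ge k_0$ and $n\ge k+2$, no algorithm approximates $\alpha^\infty$ to prescribed accuracy. If instead $k/n<1$ is a fixed rational number and the data have norm at most one, no algorithm approximates $\alpha^\infty$ within a certain fixed multiple of $k$. In both settings, every effective family of bounds valid for all $d$ has a gap on some instance.

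**Keywords:** nonconvex quadratic minimization, Lagrangian duality, Stiefel manifold, hidden convexity, undecidability.

## 1. Introduction

Let $A$ be a real symmetric $n\times n$ matrix and $B$ a real $n\times k$ matrix. We study the problems

$$(Q_1)\qquad \min\{\operatorname{tr}X^TAX+2\operatorname{tr}B^TX:\ X^TX\preceq I\},$$

$$(Q_2)\qquad \min\{\operatorname{tr}X^TAX+2\operatorname{tr}B^TX:\ X^TX=I\},$$

where $n\ge k$ in $(Q_2)$. For $k=1$ these are the trust-region problems of Gay [9] and Moré and Sorensen [16]. Pham Dinh Tao and Le Thi Hoai An [18] proved that they then have no duality gap. They also observed that this depends on how the constraint is written: with $\|x\|\le r$ in place of $\|x\|^2\le r^2$ the gap can be infinite.

It is natural to look for the right description when $k>1$. Redundant matrix constraints close the gap for homogeneous objectives [1], [2], but this method fails in the presence of a linear term [25]. Other exact cases were found by Beck [4]. Problem $(Q_2)$ is the unbalanced Procrustes problem, which Shu [21] recently proved to be NP-hard.

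All these Lagrangian bounds share one feature. Write $M_d=M\otimes I_d$, and let $d\,\alpha_i^d(A,B)$ be the optimal value of $(Q_i)$ with data $(A_d,B_d)$. A bound obtained from matrix multipliers for $(A,B)$ is also a lower bound for every $\alpha_i^d$ (see Subsection 3.5). Direct sums show that $d\,\alpha_i^d$ is subadditive in $d$, so

$$\alpha_i^\infty(A,B):=\lim_{d\to\infty}\alpha_i^d(A,B)=\inf_d\alpha_i^d(A,B)$$

exists. This *replicated value* is the most that such a bound can certify. For separable programs, replication is the classical way to remove a duality gap [3]. One may therefore hope that $\alpha_i^\infty$ is the value of some richer dual problem, even where $(Q_i)$ itself is hard. We prove the following.

- If $k=1$ or $n\le k$, replication changes nothing. For $(Q_2)$ with $n=k+1$ it can lower the value, and $\alpha_2^\infty$ is the value of an explicit convex program (Theorems 3.1 and 3.2).
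- There is a constant $k_0$ such that for each **fixed** $k\ge k_0$ and $n\ge k+2$, the Lipschitz functions $\alpha_1^\infty$ and $\alpha_2^\infty$ are not computable (Theorem 3.6).
- For each rational $\rho\in(0,1)$ there is an $\varepsilon>0$ for which it is undecidable whether $\alpha_i^\infty\le\gamma$ or $\alpha_i^\infty\ge\gamma+\varepsilon k$, among instances with $k=\rho n$ and $\|A\|,\|B\|\le1$ (Theorem 3.7).

Thus, for $k\ge k_0$, the replicated value on the sphere is computable exactly when $n\le k+1$. In the settings of the last two statements, no choice of redundant matrix constraints and polynomial multipliers of any degree closes the gap on all instances (Corollary 3.8). These statements concern the limit. Each single $\alpha_i^d$ is computable by the Tarski–Seidenberg theorem.

The source of undecidability is the theorem of Ji, Natarajan, Vidick, Wright and Yuen [12], which also refuted Connes' embedding conjecture. That conjecture had been related to quadratic forms in arbitrarily many unitaries [7], [13], and to sums of squares for tracial inequalities [14]. Wang [24] studies the degree and number of variables that a separating inequality requires. Fu, Miller and Slofstra [8] proved that exact membership is undecidable for quantum correlations of constant size. Our theorems concern approximation of the value of a problem with one quadratic matrix constraint and a Hessian acting on one side only. The main step is to show that this very special problem can express any system of polynomial matrix equations.

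Section 2 carries out this step. Section 3 treats the stable shapes, proves the two uncomputability theorems, and draws the consequences for Lagrangian duality.

## 2. Problems which can be put in the forms $(Q_1)$ and $(Q_2)$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. A *contraction* is a matrix with $\|M\|\le1$. For a square matrix, $\tau(M)$ is its trace divided by its order, and $|M|=\tau(M^TM)^{1/2}$. We often use the inequality $|PMQ|\le\|P\|\,|M|\,\|Q\|$, and the fact that a polar factor of $M$ is a nearest isometry to $M$ in the Frobenius norm.

### 2.1. Changes of shape and a determinant formula

For $1\le d\le\infty$ we clearly have

$$|\alpha_i^d(A,B)-\alpha_i^d(A',B')|\le k\,(\|A-A'\|+2\|B-B'\|).\tag{2.1}$$

Call $(A,B)$ *normalized* if $n\ge k$, $A\preceq0$, $\|A\|\le1$ and $\|B\|\le1$.

**Lemma 2.1.** *Let $(A,B)$ be normalized.*

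(i) *$\alpha_1^d=\alpha_2^d$ for all $d$. We then omit the subscript.*

(ii) *Replacing $A$ by $A\oplus0$ and appending a zero row to $B$ gives a normalized pair of shape $(n+1,k)$ with the same $\alpha^d$.*

(iii) *The pair $(A\oplus0,\,B\oplus(-1))$ is normalized, has shape $(n+1,k+1)$, and has value $\alpha^d(A,B)-2$.*

**Proof.** A concave function attains its minimum over the ball at an extreme point, and for $n\ge k$ the extreme points satisfy $X^TX=I$. This gives (i). Assertion (ii) is clear for $(Q_1)$.

For (iii), split a contraction $X$ into blocks $X_{11},X_{12},X_{21},X_{22}$, with $X_{22}$ of order $d$. The new objective is the old one at $X_{11}$, plus $\operatorname{tr}X_{12}^TA_dX_{12}-2\operatorname{tr}X_{22}$. Since
$$\|X_{12}\|_F^2\le d-\|X_{22}\|_F^2\le2d-2\operatorname{tr}X_{22},$$
this last quantity is at least $-2d$. Equality holds for $X=X_{11}\oplus I$. □

For $t>0$ put $C(t)=B(t^2I+B^TB)^{-1}B^T$, so that $0\preceq C(t)\prec I$.

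**Lemma 2.2.** *For $n>k$,*

$$\alpha_2^d=\operatorname{tr}A-2\|B\|_*+\frac1d\min_V\Big\{-\operatorname{tr}V^TA_dV-\frac2\pi\int_0^\infty\log\det\big(I-V^TC(t)_dV\big)\,dt\Big\},\tag{2.2}$$

*where $V$ runs over the $nd\times(n-k)d$ matrices with $V^TV=I$.*

**Proof.** Given a feasible $X$, choose $V$ with $XX^T+VV^T=I$. The minimum of the objective over the matrices $XO$, with $O$ orthogonal, is
$$d\operatorname{tr}A-\operatorname{tr}V^TA_dV-2\|X^TB_d\|_*.$$
Apply $\sigma=\frac1\pi\int_0^\infty\log(1+\sigma^2/t^2)\,dt$ to the singular values of $X^TB_d$ and of $B_d$. The formula then follows from
$$\det\big(t^2I+B_d^T(I-VV^T)B_d\big)=\det(t^2I+B_d^TB_d)\,\det\big(I-V^TC(t)_dV\big).\qquad□$$

### 2.2. Synchronization of orthogonal matrices

Let $m,\nu\ge1$, and let $K$ be a symmetric matrix of order $(m+1)\nu$ with $0\preceq K\preceq I$. Put

$$\sigma_d(K)=\min\frac1{\nu d}\operatorname{tr}U^TK_dU,$$

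where $U$ consists of $m+1$ orthogonal matrices $U_0,\dots,U_m$ of order $\nu d$, stacked vertically. This problem has $m+1$ separate constraints. We reduce it to a problem with one.

For $a=0,\dots,m$ define

$$\kappa_a(t)=\frac{a^2}{a^2+t^2},\qquad r(t)=1-\frac1{m+1}\sum_{a=1}^m\kappa_a(t),\qquad w_a=\frac2\pi\int_0^\infty\frac{\kappa_a(t)}{r(t)}\,dt .$$

Note that $\frac1{m+1}\le r\le1$. Take $n=(m+1)\nu$, $k=m\nu$ and

$$A=\operatorname{diag}(w_0,\dots,w_m)\otimes I_\nu-K,\qquad B=\begin{pmatrix}0\\ \operatorname{diag}(1,\dots,m)\end{pmatrix}\otimes I_\nu,$$

$$\gamma=\operatorname{tr}A-2\|B\|_*-\nu\Big(\frac{w_1+\dots+w_m}{m+1}+\frac2\pi\int_0^\infty\log r(t)\,dt\Big).$$

**Proposition 2.3.** *There is a $c_m>0$, depending only on $m$, such that for every $d$*
$$\gamma+c_m\,\nu\,\sigma_d(K)\le\alpha_2^d(A,B)\le\gamma+\nu\,\sigma_d(K).$$

**Proof.** The matrix $V$ in (2.2) consists of square blocks $V_0,\dots,V_m$ of order $\nu d$. Put $E_a=V_a^TV_a-I/(m+1)$, so that $\sum_{a=0}^mE_a=0$. Since $C(t)=\operatorname{diag}(\kappa_a(t))\otimes I_\nu$,

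$$I-V^TC(t)_dV=r(t)I-E(t),\qquad E(t)=\sum_{a=1}^m\kappa_a(t)E_a .$$

The eigenvalues of this matrix lie in $(0,1]$, where the second derivative of $-\log$ is at least one. Hence

$$-\log\det(rI-E)\ge-\nu d\log r+\frac{\operatorname{tr}E}{r}+\frac12\|E\|_F^2 .$$

After integration, the middle term contributes $\sum_aw_a\operatorname{tr}E_a$ to (2.2). This cancels the corresponding part of $-\operatorname{tr}V^TA_dV$.

The functions $\kappa_1,\dots,\kappa_m$ are linearly independent. So their Gram matrix $\big(\frac1\pi\int\kappa_a\kappa_b\big)$ has a least eigenvalue $\mu>0$. The right side of (2.2), evaluated at $V$, is therefore at least

$$\gamma+\frac1d\Big(\mu\sum_{a=1}^m\|E_a\|_F^2+\operatorname{tr}V^TK_dV\Big),\tag{2.3}$$

with equality when all $E_a$ vanish. The choice $V=U/\sqrt{m+1}$ gives the upper bound.

For the lower bound, let $U_a$ be an orthogonal polar factor of $V_a$. Comparing singular values gives $\|\sqrt{m+1}\,V_a-U_a\|_F\le(m+1)\|E_a\|_F$. Also $\|E_0\|_F^2\le m\sum_{a\ge1}\|E_a\|_F^2$. As $0\preceq K\preceq I$, we obtain

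$$\operatorname{tr}U^TK_dU\le2(m+1)\operatorname{tr}V^TK_dV+2(m+1)^3\sum_{a=1}^m\|E_a\|_F^2 .$$

By (2.3) we may take $c_m=\min(1,\mu)/(2(m+1)^3)$. □

### 2.3. Systems of matrix equations

A *system* $\mathcal S$ of *order* $N$ is a finite list of noncommutative polynomials $p_j$ with coefficients in $[-2,2]$. The letters are variables, their transposes, and *constants*, which are given $N\times N$ contractions. The *size* of $\mathcal S$ is the total number of monomials and of occurrences of letters.

We evaluate the variables at real contractions of order $Nd$, and a constant $M$ at $M_d$. The system is *solvable* if all $p_j$ vanish at some such point, for some $d$. Its *defect* is

$$\delta(\mathcal S)=\inf_d\ \inf_x\Big(\sum_j|p_j(x)|^2\Big)^{1/2}.$$

**Theorem 2.4.** *For every $s$ there are an integer $m$ and a constant $c>0$ with the following property. To each system $\mathcal S$ of order $N$ and size at most $s$ one can attach a number $\gamma$ and a normalized pair $(A,B)$, with $n=2N(m+1)$ and $k=2Nm$, such that*

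(i) *$\alpha^\infty(A,B)=\gamma$ if $\mathcal S$ is solvable;*

(ii) *$\alpha^\infty(A,B)\ge\gamma+c\,k\,\delta(\mathcal S)^2$.*

*The matrix $B$ is rational. Both $A$ and $\gamma$ can be computed to any precision from approximations of the data of $\mathcal S$.*

**Proof.** In this proof $C$ denotes constants depending only on $s$.

*Step 1: orthogonal variables.* Replace each variable and each constant by the mean $(g+g')/2$ of two new orthogonal variables. For a constant $M$, add the equation $(g+g')/2=M$. Expand the polynomials.

Let $u_0=I$. Introduce an orthogonal variable for each transpose and for each initial segment of each word, defined by equations of the form $u_iu_j=u_l$. For example, $\bar g=g^T$ is defined by $g\bar g=u_0$. We obtain at most $C$ orthogonal variables and at most $C$ equations, each of one of the forms

$$u_iu_j=u_l,\qquad\sum_iM_iu_i=0,\tag{2.4}$$

where the $M_i$ are $N\times N$ matrices of norm at most $C$.

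If $x$ is a contraction, then $x\otimes I_2$ is a mean of two orthogonal matrices. Indeed, by the singular value decomposition it suffices to write $(\cos\theta)I_2$ as the mean of the rotations by $\pm\theta$. So (2.4) is solvable if $\mathcal S$ is.

Conversely, suppose (2.4) holds with residuals at most $\epsilon$ in the norm $|\cdot|$. By induction on length, the variable attached to a word is within $C\epsilon$ of that word. Hence $\delta(\mathcal S)\le C\epsilon$.

*Step 2: commutation by linear equations.* We now use orthogonal unknowns $U_0,U_1,\dots$ on $\mathbb R^2\otimes\mathbb R^{Nd}$. We allow only homogeneous linear equations in them, with constant coefficients on the left.

Let $g$ be a constant symmetric orthogonal matrix, and put $P=(I+g)/2$ and $P'=I-P$. To express that $T=U_aU_b^T$ commutes with $g$, add an orthogonal unknown $Y$ and the equations

$$P(Y-U_a)=0,\qquad P'(Y-U_b)=0.\tag{2.5}$$

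If $T$ commutes with $g$, then $Y=PU_a+P'U_b$ is orthogonal and solves (2.5). In general $PY(P'Y)^T=0$, so
$$|PTP'|\le|P(Y-U_a)|+|P'(Y-U_b)|.$$
Since $T$ is orthogonal, $|P'TP|=|PTP'|$. Thus $|gT-Tg|=\sqrt8\,|PTP'|$ is bounded by a constant times the residuals of (2.5).

*Step 3: removing the products.* Let $\Pi_1,\Pi_2$ be the coordinate projections of $\mathbb R^2$, let $g_1=\Pi_1-\Pi_2$, and let $g_2$ exchange the two coordinates. For each $u_i$ take an unknown $U_i$, and require by (2.5) that $U_iU_0^T$ commute with $g_1$ and $g_2$. Replace each linear equation in (2.4) by $\sum_i(I_2\otimes M_i)U_i=0$. For each equation $u_iu_j=u_l$, take two more unknowns $F,G$ with

$$\Pi_1F=\Pi_1U_l,\quad\Pi_2F=\Pi_2U_i,\quad\Pi_1G=\Pi_1U_j,\quad\Pi_2G=\Pi_2U_0,$$

and require by (2.5) that $FG^T$ commute with $g_2$.

A solution of (2.4) gives a solution of these equations, with $U_i=u_i\oplus u_i$, $F=u_l\oplus u_i$ and $G=u_j\oplus I$.

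Conversely, suppose that the residuals are at most $\epsilon$. Multiplying all unknowns on the right by $U_0^T$, we may assume $U_0=I$. Average $U_i$ over conjugation by the finite group generated by $g_1,g_2$. This shows that $U_i$ is within $C\epsilon$ of a matrix $x_i\oplus x_i$. It is then within $C\epsilon$ of $u_i\oplus u_i$, where $u_i$ is an orthogonal polar factor of $x_i$. Hence $FG^T$ is within $C\epsilon$ of $u_lu_j^T\oplus u_i$, and approximate commutation with $g_2$ gives $|u_iu_j-u_l|\le C\epsilon$. The linear equations in (2.4) also hold within $C\epsilon$.

*Step 4.* Add unused unknowns so that their number $m+1$ depends only on $s$, and put $\nu=2N$. Divide the sum of the squared residuals by a suitable $C$. It then has the form $\frac1{\nu d}\operatorname{tr}U^TK_dU$ with $0\preceq K\preceq I$. We have shown that $\sigma_d(K)=0$ for some $d$ if $\mathcal S$ is solvable, and that $\delta(\mathcal S)^2\le C\sigma_d(K)$ for all $d$.

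Now apply Proposition 2.3. Subtracting $\lambda I$ from $A$ lowers $\alpha_2^d$ by $\lambda k$. Such a shift and a scaling, both rational and depending only on $m$, make the pair normalized. Finally, the entries of $K$ are polynomials in the data of $\mathcal S$, and the finitely many integrals of Subsection 2.2 are computable. □

## 3. Stability of the Lagrangian duality and its failure

### 3.1. The stable shapes and the convex shape

The first result is essentially known (see [18] for $k=1$, and compare [1], [4]). We include a proof to fix the role of replication.

**Theorem 3.1.** *If $k=1$ or $n\le k$, then $\alpha_i^d$ does not depend on $d$. For $k=1$ it equals the usual Lagrangian dual value. For $n\le k$, the value $\alpha_1^d$ equals the dual value for the description $XX^T\preceq I$ of the ball. For $n=k$ one has $\alpha_2^d=\operatorname{tr}A-2\|B\|_*$.*

**Proof.** Let $A+\Gamma\succeq0$. View an $nd\times kd$ matrix $X$ as $d^2$ matrices $X^{pq}$ of size $n\times k$. Then

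$$\operatorname{tr}X^T(A+\Gamma)_dX+2\operatorname{tr}B_d^TX=\sum_{p,q}\operatorname{tr}(X^{pq})^T(A+\Gamma)X^{pq}+2\sum_p\operatorname{tr}B^TX^{pp}.$$

So the dual bound given by a multiplier for $d=1$ holds for every $\alpha_i^d$. As $\alpha_i^d\le\alpha_i^1$, it suffices to show that there is no gap for $d=1$. For $k=1$, where $\Gamma=\lambda I$, this is [18, Corollaries 3.4 and 3.9].

For $n\le k$, consider the convex program
$$\min\{\operatorname{tr}AY+2\operatorname{tr}B^TX:\ XX^T\preceq Y\preceq I\}.$$
For fixed $Y$ we have $X=Y^{1/2}Z$ with $\|Z\|\le1$. The objective is linear in $Z$, so we may take $Z$ extreme, that is, $ZZ^T=I$. Thus the program has value $\alpha_1^1$. Slater's condition provides a multiplier $\Gamma\succeq0$ for the constraint $Y\preceq I$. Restricting to $Y=XX^T$ shows that $\Gamma$ closes the gap.

On the sphere with $n=k$, the quadratic term is constant, which gives the last formula. □

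As in [18], the description matters. For $n=k=2$, $B=0$ and $A=\operatorname{diag}(-1,0)$, we have $\alpha_1^1=-1$, while the description $X^TX\preceq I$ has dual value $-2$.

**Theorem 3.2.** *If $n=k+1$, then $\alpha_2^\infty=\alpha_2^{2^n}$, and this number is the value of the convex program*

$$\min_{Z\succeq0,\ \operatorname{tr}Z=1}\Big\{\operatorname{tr}A-2\|B\|_*-\operatorname{tr}AZ-\frac2\pi\int_0^\infty\log\big(1-\operatorname{tr}C(t)Z\big)\,dt\Big\}.\tag{3.1}$$

*In particular $\alpha_2^\infty$ is computable.*

**Proof.** In (2.2), $V$ consists of $n$ blocks $V_a$ of order $d$. The matrix $Z=(\tau(V_a^TV_b))$ is feasible for (3.1), and $\tau(V^TM_dV)=\operatorname{tr}MZ$ for every symmetric $M$. By concavity of the logarithm,
$$\frac1d\log\det\big(I-V^TC(t)_dV\big)\le\log\big(1-\operatorname{tr}C(t)Z\big).$$
So every $\alpha_2^d$ is at least the value of (3.1).

For the converse we use Tsirelson's construction [23]. Take real symmetric anticommuting matrices $J_1,\dots,J_n$ of order $d=2^n$ with $J_a^2=I$. Given a feasible $Z=LL^T$, put $V_a=\sum_bL_{ab}J_b$. Then $V^TM_dV=(\operatorname{tr}MZ)I$ for all symmetric $M$. Hence $V^TV=I$, and equality holds above. □

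**Remark 3.3.** Replication can help already for $(n,k)=(3,2)$. In Proposition 2.3 take $m=2$, $\nu=1$, and let all entries of $K$ be $1/3$. The equation $U_0+U_1+U_2=0$ is solvable in plane rotations but not in signs. Hence $\alpha_2^1>\alpha_2^2$.

### 3.2. Equations attached to a Turing machine

A *game* consists of a finite answer set $\mathcal A$, a rational probability distribution on finitely many pairs $e=(x_1,x_2)$ of questions, and a set $R_e\subset\mathcal A\times\mathcal A$ of accepted answers for each $e$. A *measurement* is a family of positive semidefinite matrices, indexed by $\mathcal A$, with sum $I$. We use the following form of MIP\*=RE.

**Theorem 3.4** ([12, Section 12]). *From a Turing machine one can compute a game with the following properties.*

(i) *If the machine halts, there are measurements $(E^{1,x}_a)_a$ and $(E^{2,x}_b)_b$, consisting of projections on one space $\mathbb C^d$, with this property: for every pair $e$ of positive probability, $E^{1,x_1}_a$ commutes with $E^{2,x_2}_b$, and their product is zero unless $(a,b)\in R_e$.*

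(ii) *If it does not halt, then all real measurements $N^{1,x}$, $N^{2,x}$, of any common order, satisfy*
$$\mathbb E_e\sum_{(a,b)\in R_e}\tau(N^{1,x_1}_aN^{2,x_2}_b)\le\tfrac12 .$$

In the language of [12], part (i) is a PCC strategy of value one, restricted to the support of the shared state. Part (ii) is the bound $1/2$ on the entangled value, applied to a maximally entangled state.

We convert the game into equations of two fixed types. The method is the long code test [5], [11]. Taller and Vidick [22] analyse a related test for entangled players.

**Proposition 3.5.** *From a Turing machine one can compute integers $q,T$ and indices $v(t,i)\in\{0,\dots,q-1\}$, for $0\le t<T$ and $1\le i\le7$, such that the function*

$$\mathcal L(u)=\frac1T\sum_t\Big(|u_{v(t,1)}u_{v(t,2)}-u_{v(t,3)}|^2+\Big|\sum_{i=4}^7u_{v(t,i)}\Big|^2\Big)$$

*of $q$ orthogonal matrices has the following properties. If the machine halts, $\mathcal L$ has a zero in some order. Otherwise $\mathcal L>1/200$ in every order.*

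Regarding $\mathbb C^d$ as $\mathbb R^{2d}$ preserves $\mathcal L$, so the same holds for unitary matrices.

**Proof.** The variables are $u^e(f)$ for $f\in\{\pm1\}^{R_e}$, and $u^{j,x}(g)$ for $j=1,2$ and $g\in\{\pm1\}^{\mathcal A}$. Let $\pi_1,\pi_2:R_e\to\mathcal A$ be the coordinate maps.

Draw $e$, and then draw $j,f,\tilde f,g$ uniformly and independently. Form $f',\tilde f'$ by exchanging the values of $f$ and $\tilde f$ on a uniformly random subset of $R_e$. The two equations are

$$u^e(f)\,u^{j,x_j}(g)=u^e\big(f\cdot(g\circ\pi_j)\big),\qquad u^e(f)+u^e(\tilde f)+u^e(-f')+u^e(-\tilde f')=0 .$$

All probabilities are rational, so the distribution can be written as a list of $T$ equally likely tests.

If the machine halts, all equations are solved by
$$u^{j,x}(g)=\sum_ag(a)E_a^{j,x},\qquad u^e(f)=\sum_{(a,b)\in R_e}f(a,b)E_a^{1,x_1}E_b^{2,x_2}.$$

Suppose now that $\mathcal L(u)\le\epsilon=1/200$. We shall contradict the inequality in Theorem 3.4(ii). For $S\subset R_e$ put
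$$\chi_S(f)=\prod_{z\in S}f(z),\qquad\hat u_S=\mathbb E_f\,\chi_S(f)u^e(f),\qquad M_S=\hat u_S^T\hat u_S.$$
By Parseval's identity, $\sum_SM_S=I$.

For $S\neq\emptyset$, each of $\chi_S(f),\chi_S(\tilde f)$ has correlation $2^{-|S|}$ with each of $\chi_S(f'),\chi_S(\tilde f')$. For fixed $e$, the mean squared residual of the second equation is therefore

$$16\,\tau(M_\emptyset)+\sum_{S\ne\emptyset}\big(4+8(-\tfrac12)^{|S|}\big)\tau(M_S)\ \ge\ 3\sum_{|S|\ne1}\tau(M_S).$$

So $\mathbb E\sum_{|S|\ne1}\tau(M_S)\le\epsilon/3$. Averaging the first equation over $f$ gives

$$\mathbb E\sum_S\tau\big(M_S\,\chi_S(g\circ\pi_j)\,u^{j,x_j}(g)\big)\ge1-\epsilon/2 .$$

The term indexed by $S$ is at most $\tau(M_S)$. Put
$$P^j_a=\sum_{z:\ \pi_j(z)=a}M_{\{z\}},\qquad C_a^{j,x}=\mathbb E_g\,g(a)u^{j,x}(g).$$
Discarding the sets with $|S|\ne1$, we obtain $\mathbb E\sum_a\tau(P^j_aC_a^{j,x_j})\ge1-\epsilon$.

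Let $N_a^{j,x}$ be the conditional mean of $P_a^j$ given $x_j=x$, and abbreviate $N^j_a=N_a^{j,x_j}$. These matrices are positive semidefinite, with $\sum_aN^j_a\preceq I$. Since $\sum_a|C_a^{j,x}|^2\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_a\tau(P_a^jN_a^j)=\mathbb E\sum_a|N_a^j|^2\ge(1-\epsilon)^2\ge1-2\epsilon.$$
This mean includes the choice of $j$, and each sum is at most one. So for each $j$ separately,

$$\mathbb E_e\sum_a\tau(P_a^jN_a^j)\ge1-4\epsilon.\tag{3.2}$$

If $0\preceq P,N\preceq I$, then $\tau(P^{1/2}N^{1/2})\ge\tau(PN)$. Thus (3.2) gives
$$\mathbb E_e\sum_a|(P_a^1)^{1/2}-(N_a^1)^{1/2}|^2\le8\epsilon.$$
Write $P-N=(P^{1/2}-N^{1/2})P^{1/2}+N^{1/2}(P^{1/2}-N^{1/2})$ and use Cauchy–Schwarz again. For any contractions $H_a$, which may depend on $e$, we get
$$\mathbb E_e\sum_a\tau\big((P_a^1-N_a^1)H_a\big)\le2\sqrt{8\epsilon}.$$

Take $H_a=\sum_{b:(a,b)\in R_e}N_b^2$, where the superscript denotes the second player. Using $P_a^1\succeq M_{\{(a,b)\}}$ and (3.2), we find

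$$\mathbb E_e\sum_{(a,b)\in R_e}\tau(N_a^1N_b^2)\ \ge\ \mathbb E_e\sum_b\tau(P_b^2N_b^2)-2\sqrt{8\epsilon}\ \ge\ 1-4\epsilon-2\sqrt{8\epsilon}=0.58 .$$

Completing the families $N^{j,x}$ to measurements can only increase the left side. Hence the machine halts. □

### 3.3. Uncomputability for a fixed shape

**Theorem 3.6.** *There is an integer $k_0$ with the following property. Fix $k\ge k_0$ and $n\ge k+2$. Then no algorithm, given a rational normalized pair $(A,B)$ of shape $(n,k)$ and a rational $\epsilon>0$, returns $\alpha^\infty(A,B)$ within $\epsilon$.*

**Proof.** We shall express the equations of Proposition 3.5 by a system of order one and of fixed size. The machine is stored in the digits of a few coefficients, a device also used in [6].

*The coefficients.* Let $\varphi(x)=2x^2-1$, so that $\varphi(\cos\theta)=\cos2\theta$, and write $\varphi^j$ for its iterates. For $l\ge3$, the point $\cos\frac{2\pi}{2^l-1}$ has exact period $l$ under $\varphi$.

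We may assume $q\ge3$. Put $\theta_v=2^v/(2^q-1)$ and $y_v=\cos2\pi\theta_v$ for $0\le v<q$. Choose a rational $\Delta\in(0,1]$ below all distances between the $y_v$. Put $\eta=1/400$, and choose $l\ge3$ with $2\pi2^{-l}\le\eta\Delta$. Let $c_0=\cos\frac{2\pi}{2^l-1}$ and $c_j=\varphi^j(c_0)$.

For $1\le i\le7$, let $\vartheta_i\in[0,1]$ have the binary expansion of period $lT$ whose block number $t$, of length $l$, consists of the first $l$ digits of $\theta_{v(t,i)}$. Then $\zeta_i=\cos2\pi\vartheta_i$ satisfies

$$\varphi^{lT}(\zeta_i)=\zeta_i,\qquad|\varphi^{lt}(\zeta_i)-y_{v(t,i)}|\le\eta\Delta\quad(0\le t<T).\tag{3.3}$$

Finally put $D=qlT$ and $\kappa=\Delta/4$. Choose a rational $\kappa'\in(0,1]$ with $2\kappa'\le|c_j-c_0|$ for $0<j<l$.

*The system.* The variables are $R,S,U,W_1,\dots,W_7$, required to be orthogonal; $y,c,z_1,\dots,z_7$, required to be symmetric; and $p,a,b,h_i,h_i'$. The remaining equations, for $1\le i\le7$, are:

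1. $RS=SR$, $US=SU$, $W_iR=RW_i$, and both $U$ and $W_i$ commute with $y,c,z_1,\dots,z_7$;
2. $yR=R\varphi(y)$ and $yS=Sy$, while $xS=S\varphi(x)$ and $xR=Rx$ for $x=c,z_1,\dots,z_7$;
3. $yp=y_0p$, $cp=c_0p$, $z_ip=\zeta_ip$, and $p-D^{-1}I=ab-ba$;
4. $\kappa\kappa'(U-W_i)=\kappa'(y-z_i)h_i+(c-c_0I)h_i'$;
5. $W_1W_2=W_3$ and $W_4+W_5+W_6+W_7=0$.

Call this system $\mathcal S$. Its size does not depend on the machine, and its coefficients are computable from the machine.

*If the machine halts, $\mathcal S$ is solvable.* Let $\mathcal L(u)=0$ in order $d$. Take one copy of $\mathbb R^d$ for each cell $(v,j)\in\mathbb Z_q\times\mathbb Z_{lT}$. Let $R$ and $S$ increase $v$ and $j$ by one. On the cell $(v,j)$ set

$$y=y_v,\quad c=c_j,\quad z_i=\varphi^j(\zeta_i),\quad U=u_v,\quad W_i=u_{v(\lfloor j/l\rfloor,\,i)} .$$

Equations 1, 2 and 5 hold.

Let $p$ be the projection on the cell $(0,0)$. Number the cells $0,\dots,D-1$, starting from this one, and let $b$ be the corresponding cyclic shift. Let $e$ act as $1-(o+1)/D$ on cell number $o$, and put $a=eb^T$. Then $ab-ba=e-beb^T=p-D^{-1}I$, so equations 3 hold.

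We solve equation 4 cell by cell.

- If $l\nmid j$, take $h_i=0$ and $h_i'=\kappa\kappa'(U-W_i)/(c_j-c_0)$.
- If $j=lt$ and $v=v(t,i)$, then $U=W_i$, and we take $h_i=h_i'=0$.
- If $j=lt$ and $v\ne v(t,i)$, then $y$ and $z_i$ differ by at least $\Delta/2$, by (3.3). Take $h_i'=0$ and $h_i=\kappa(U-W_i)/(y-z_i)$.

In each case $h_i$ and $h_i'$ are contractions.

*If $\delta(\mathcal S)=0$, the machine halts.* A sequence of approximate solutions gives an exact solution in a tracial ultraproduct $\mathcal M$ of complex matrix algebras, with transposes read as adjoints. This is a von Neumann algebra with a faithful trace $\tau$.

Let $E(v,j)\in\mathcal M$ be the projection on the intersection of the eigenspaces
$$y=y_v,\qquad c=c_j,\qquad z_i=\varphi^j(\zeta_i)\quad(1\le i\le7).$$
By equations 3, $\tau(p)=1/D$ and the range of $p$ lies in that of $E:=E(0,0)$. Hence $E\ne0$.

By equations 2,
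$$RE(v,j)R^*\le E(v+1,j),\qquad SE(v,j)S^*\le E(v,j+1).$$
Both indices are cyclic, so all these projections have the same trace, and the inequalities are equalities. By equations 1, $U$ and the $W_i$ commute with every $E(v,j)$. Therefore
$$u_v=ER^{-v}UR^vE,\qquad w_i(t)=ES^{-lt}W_iS^{lt}E$$
are unitaries of $E\mathcal ME$. For each $t$, the $w_i(t)$ satisfy equations 5.

Take $v=v(t,i)$ and $G=R^vS^{lt}$. Multiply equation 4 by $EG^*$ on the left and by $GE$ on the right. Equations 1 give $EG^*UGE=u_v$ and $EG^*W_iGE=w_i(t)$. The term containing $c-c_0I$ vanishes. With (3.3) we get
$$\|u_{v(t,i)}-w_i(t)\|\le\eta\Delta/\kappa=4\eta .$$
So, for the normalized trace of $E\mathcal ME$,
$$\mathcal L(u)\le(12\eta)^2+(16\eta)^2=1/400.$$

Projections in a tracial ultraproduct of matrix algebras lift to projections, and unitaries lift to unitaries. Hence $E\mathcal ME$ is again such an ultraproduct, and some unitary matrices satisfy $\mathcal L<1/200$. By Proposition 3.5 the machine halts.

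*End of the proof.* Theorem 2.4 with $N=1$ gives a computable $\gamma$ and a computable normalized pair of fixed shape $(2m+2,2m)$. For this pair, $\alpha^\infty=\gamma$ if the machine halts, and $\alpha^\infty>\gamma$ otherwise. Put $k_0=2m$. Lemma 2.1 transfers the construction to every shape with $k\ge k_0$ and $n\ge k+2$.

Suppose the algorithm in the statement existed. By (2.1) it would also approximate $\alpha^\infty$ at computable normalized pairs. We could then confirm $\alpha^\infty>\gamma$ in finite time whenever it is true. The nonhalting machines would be recursively enumerable, which is false. □

### 3.4. A gap proportional to the number of columns

For a fixed shape and a fixed accuracy, (2.1) shows that a finite table of values suffices. When the shape may grow, even a fixed accuracy per column is out of reach.

**Theorem 3.7.** *For every rational $\rho\in(0,1)$ there is an $\varepsilon>0$ with the following property. From a Turing machine one can compute a rational number $\gamma$ and a rational normalized pair $(A,B)$ with $k=\rho n$, such that $\alpha^\infty\le\gamma$ if the machine halts, and $\alpha^\infty\ge\gamma+\varepsilon k$ otherwise.*

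We use the following consequence of Selberg's theorem [20] (see [15, Chapter 4]). Let $g_1=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $g_2=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. There is an absolute constant $C$ such that, in every orthogonal representation of every group $SL_2(\mathbb Z/Q\mathbb Z)$, each vector $\xi$ is within $C(\|g_1\xi-\xi\|+\|g_2\xi-\xi\|)$ of an invariant vector.

The use of expanders to tie together copies of a variable goes back to [17]. Here we need expansion on pairs of points, as in quantum expanders [10].

**Proof.** Below, $C$ denotes absolute constants. Discard the unused variables in Proposition 3.5, so that $q\le7T$. Let $o_v$ be the number of pairs $(t,i)$ with $v(t,i)=v$. For all sufficiently large $L$, the prime number theorem provides distinct primes $p_v$ with
$$Lo_v\le p_v+1\le2Lo_v.$$
Such $L$ and $p_v$ can be found by search, with $L$ above any prescribed bound.

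Let $\Omega_v$ be the projective line over $\mathbb F_{p_v}$, and let $\Omega$ be the disjoint union of the $\Omega_v$. Its cardinality $N$ satisfies $7LT\le N\le14LT$. We regard $g_1,g_2$ as permutation matrices on $\mathbb R^\Omega$.

Choose distinct points $\omega(t,i,j)\in\Omega_{v(t,i)}$ for all $t$, all $i$, and $1\le j\le L$. Let $J_i$ send the basis vector at $\omega(t,1,j)$ to the one at $\omega(t,i,j)$, and send the other basis vectors to zero. With one variable $U$ and the abbreviation $W_i=J_i^TUJ_i$, consider the system $\mathcal S$ of order $N$:

$$U^TU=I,\quad g_1U=Ug_1,\quad g_2U=Ug_2,\quad W_1W_2=W_3,\quad W_4+W_5+W_6+W_7=0.\tag{3.4}$$

Its size is an absolute constant. For orthogonal $u_v$, the matrix $D(u)=\bigoplus_vI_{\Omega_v}\otimes u_v$ solves the first three equations. Its squared residuals in the last two add up to $\frac{LT}N\mathcal L(u)$. In particular, $\mathcal S$ is solvable if the machine halts.

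Suppose that the machine does not halt, and let the contraction $U$ have residuals at most $\epsilon$. View $U$ as a matrix-valued function on $\Omega\times\Omega$. Conjugation is a representation of $SL_2(\mathbb Z/Q\mathbb Z)=\prod_vSL_2(\mathbb F_{p_v})$, where $Q=\prod_vp_v$. The orbits on $\Omega\times\Omega$ are the sets $\Omega_v\times\Omega_w$ with $v\ne w$, and the diagonal and off-diagonal parts of each $\Omega_v\times\Omega_v$.

Let $\Pi$ be the projection on the functions which are constant on each $\Omega_v$. It commutes with every $D(x)$, and $|\Pi|^2=q/N\le1/L$. By the description of the orbits, every invariant matrix has the form $D(x)+\Pi M\Pi$, with arbitrary blocks $x_v$. Selberg's theorem therefore gives blocks $x_v$ with
$$|(U-D(x))(I-\Pi)|\le C\epsilon .$$

The first equation in (3.4) shows that $U$ is within $\epsilon$ of an orthogonal matrix. So on the range of $I-\Pi$, the matrix $D(x)$ is within $C\epsilon$ of an isometry. If $u_v$ is an orthogonal polar factor of $x_v$, then $D(u)$ is a nearest isometry on that range. Consequently
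$$|U-D(u)|\le C\epsilon+2L^{-1/2}.$$
Substituting in the last two equations of (3.4), we find
$$\frac1{14\cdot200}\le\frac{LT}N\mathcal L(u)\le C\big(\epsilon+L^{-1/2}\big)^2 .$$
If $L$ exceeds a suitable absolute constant, $\delta(\mathcal S)$ is thus bounded below by an absolute positive constant.

Theorem 2.4 now gives a normalized pair, a number $\gamma_0$ and an absolute rational $\varepsilon_0>0$. They satisfy $\alpha^\infty=\gamma_0$ in the halting case, and $\alpha^\infty\ge\gamma_0+4\varepsilon_0k$ otherwise. Replace $A$ by a rational matrix within $\varepsilon_0$ of it, keeping the pair normalized. Choose a rational $\gamma\in[\gamma_0+\varepsilon_0k,\ \gamma_0+2\varepsilon_0k]$. By (2.1), the two cases become $\alpha^\infty\le\gamma$ and $\alpha^\infty\ge\gamma+\varepsilon_0k$.

Finally write $\rho=a/b$ with integers $0<a<b$. Lemma 2.1 changes the shape $(n,k)$ to $(bn,an)$, and changes $\alpha^\infty$ by a known integer. As $n\le2k$, we may take $\varepsilon=\varepsilon_0/(2a)$. □

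### 3.5. Consequences for Lagrangian duality

Let $\mathbf x$ be an $n\times k$ matrix of noncommuting symbols, with a formal transposition. Let $\operatorname{Tr}$ denote the sum of the diagonal entries. Call $\beta$ a *matrix Lagrangian bound* for $(Q_1)$ if there is an identity

$$\operatorname{Tr}\mathbf x^TA\mathbf x+2\operatorname{Tr}B^T\mathbf x-\beta=\sum_j\operatorname{Tr}s_j^TG_js_j+\sum_j(p_jq_j-q_jp_j)+(r-r^T).\tag{3.5}$$

Here each $G_j$ is one of $I$, $I-\mathbf x^T\mathbf x$ and $I-\mathbf x\mathbf x^T$. The $p_j,q_j,r$ and the entries of the $s_j$ are real polynomials of any degree. For $(Q_2)$ we also allow a term $\operatorname{Tr}\Lambda(I-\mathbf x^T\mathbf x)$ with an arbitrary polynomial matrix $\Lambda$.

These are certificates of the type studied in [14]. Constant multipliers give the ordinary Lagrangian duals for the two descriptions of the ball, separately or together. Substituting blocks of order $d$ in (3.5) and applying $\tau$ shows that $\beta\le\alpha_i^\infty$.

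For bounded degrees and a bounded number of terms, the existence of (3.5) is decidable by the Tarski–Seidenberg theorem. So the rational triples $(A,B,\beta)$ admitting such an identity form a recursively enumerable set. This remains true if one adds any effective list of further constraints that are valid for all block sizes.

**Corollary 3.8.** *Let $i\in\{1,2\}$, and let $\mathcal C$ be any recursively enumerable set of rational triples $(A,B,\beta)$ with $\beta\le\alpha_i^\infty(A,B)$. Put $\beta_{\mathcal C}(A,B)=\sup\{\beta:(A,B,\beta)\in\mathcal C\}$.*

(i) *For every shape with $k\ge k_0$ and $n\ge k+2$, some rational normalized pair of this shape has $\beta_{\mathcal C}<\alpha^\infty$.*

(ii) *For every rational $\rho\in(0,1)$, some rational normalized pair with $k=\rho n$ has $\beta_{\mathcal C}\le\alpha^\infty-\varepsilon k$. Here $\varepsilon$ is the constant of Theorem 3.7, and it does not depend on $\mathcal C$.*

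**Proof.** The computable numbers $\alpha^d$ approach $\alpha^\infty$ from above. If (i) failed, $\mathcal C$ would supply matching lower bounds, contrary to Theorem 3.6.

For (ii), use the instances of Theorem 3.7. A triple of $\mathcal C$ with $\beta>\gamma$ shows that the machine does not halt. The nonhalting machines are not recursively enumerable, so one of them has no such triple. For its instance, $\beta_{\mathcal C}\le\gamma\le\alpha^\infty-\varepsilon k$. □

For separable programs, the Shapley–Folkman lemma bounds the gap per copy by $O(1/d)$ [3], [19]. Nothing similar holds here.

**Corollary 3.9.** *Fix $k\ge k_0$ and $n\ge k+2$. Then $\alpha^d\to\alpha^\infty$ uniformly on the normalized pairs of shape $(n,k)$. However, there is no computable function $d(j)$ such that $\alpha^{d(j)}\le\alpha^\infty+1/j$ on all these pairs for all $j$.*

**Proof.** Uniform convergence follows from pointwise convergence, (2.1) and compactness. A computable function $d(j)$ would give an algorithm excluded by Theorem 3.6. □

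## Conclusion

Lagrangian stability extends from Euclidean balls and spheres to matrix balls with no more rows than columns. On the sphere with one extra row, convexity returns after replication. With two or more extra rows and at least $k_0$ columns, the replicated value is not computable, so no effective dual valid for all block sizes can reach it on every instance.

Two ranges remain open. The first is $2\le k<k_0$ with $n\ge k+2$; we have not tried to make $k_0$ small. The second is the ball with $n=k+1\ge3$ when $A$ is not negative semidefinite.
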